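# Perpetual and Eventual Convexity of Mutual Information along the Fokker-Planck Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convexity in time of $I(t)=I(X_0;X_t)$ along the Fokker-Planck flow with smooth potential $V$ and initial distribution $\mu_0$. Zou, Fan, Gao and Wang proved convexity when $c=\frac14|\nabla V|^2-\frac12\Delta V$ is convex and bounded below and $e^{V/2}\mu_0$ is bounded, continuous and log-concave. For the same potentials, we show that $e^{V/2}\mu_0$ need only lie between a log-concave function and its double. Along the Ornstein-Uhlenbeck flow, every log-concave density $\mu_0$ gives convexity. For large times, both convexity hypotheses can be removed: if $c\to\infty$ and $e^{V/2}\mu_0$ is bounded, then $I$ is eventually strictly convex, and we find the exact asymptotics of each derivative. When $\nabla^2V$ is bounded below and the inward drift is asymptotic to a positive multiple of $|x|^{m-1}$, $m>1$, eventual convexity holds under a moment condition. This condition is void for $m>2$. For initial densities, its exponent is sharp when $m<2$ and along the Ornstein-Uhlenbeck flow.

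## I. Introduction

The Fokker-Planck equation governs the law of a diffusion process, and it is a basic model of relaxation in statistical physics and of sampling algorithms. Wibisono, Jog and Loh [1] regarded the resulting Fokker-Planck flow (FP flow) as a channel with input $X_0$ and output $X_t$. The mutual information $I(t)=I(X_0;X_t)$ decreases by data processing, and rates of decrease for convex potentials are given in [2]. Convexity of $I$ means that the loss of information never accelerates.

Wibisono and Jog proved convexity along the heat flow for log-concave inputs [3]. Along the Ornstein-Uhlenbeck (OU) flow with $V=\alpha|x|^2/2$, they proved it for $\alpha/2$-strongly log-concave inputs [4]. They also obtained eventual convexity along the OU flow for inputs that are strongly log-concave, or bounded, or have finite fourth moment and Fisher information.

Zou, Fan, Gao and Wang [5, Theorem 3] went beyond explicit kernels. They proved that $I$ is convex for all $t>0$ if $c=\frac14|\nabla V|^2-\frac12\Delta V$ is convex and bounded below, and $\gamma_0=e^{V/2}\mu_0$ is bounded, continuous and log-concave. They asked whether these hypotheses can be weakened, and whether the three conditions of [4] give eventual convexity along the FP flow.

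In this paper we address both questions. Our first main result, Theorem 3, contains the theorem of [5]. It requires only $h\le\gamma_0\le2h$ for a log-concave $h$, so $\mu_0$ may be discontinuous and multimodal. It also lets strong convexity of $c$ compensate for a lack of log-concavity, with a constant that is optimal for the OU flow. Theorem 4 gives perpetual convexity near the steady state for a class of potentials that includes double wells.

Our second main result, Theorem 5, gives eventual convexity and the asymptotics of $I^{(k)}(t)$ under confinement and tail conditions, with no convexity of $V$ or $c$. Theorem 6 supplies matching counterexamples. For the potentials of [5], bounded inputs and all log-concave inputs give eventual convexity, while a finite fourth moment and finite Fisher information do not suffice.

Section II introduces the flow and estimates its time derivatives. Section III treats the transition kernel and the first derivative of $I$. Section IV states the main results, and Section V lists open problems. The proofs are in the appendices.

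## II. Time Derivatives of Solutions to the FP Flow

Let $V\in C^\infty(\mathbb R^N)$ be normalized so that $\nu=e^{-V}dx$ is a probability measure. We omit the normalizing constant in examples. The process
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu_0,$$
is nonexplosive, reversible and ergodic. Its generator is $L=\Delta-\nabla V\cdot\nabla$. The semigroup $P_t=e^{tL}$ has a smooth, positive, symmetric kernel $q_t(x,y)$ with respect to $\nu$. Put
$$\psi=e^{-V/2},\qquad c=\Delta\psi/\psi,\qquad \gamma_0=\mu_0/\psi,\qquad \ell(x)=1+\log q_1(x,x).$$
The quantity $q_{2s}(x,x)=\|q_s(x,\cdot)\|_{L^2(\nu)}^2$ is nonincreasing in $s$ and at least $1$, so $\ell\ge1$. The letter $C$ denotes a constant that may change from line to line. The following assumptions are in force only where stated.

**Assumption 1.** The function $c$ is bounded below, and $\nabla^2c\succeq\frac12\alpha^2\,\mathrm{Id}$ for some $\alpha\ge0$.

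The case $\alpha=0$ covers the potentials of [5]. The OU potential $\alpha|x|^2/2$ satisfies Assumption 1 with the same $\alpha$.

**Assumption 2.** The Hessian $\nabla^2V$ is bounded below, and $\liminf_{|x|\to\infty}\langle x,\nabla V(x)\rangle/|x|^m\ge\omega$ for some $m>1$ and $\omega>0$.

**Remark 1.** The spectrum of $-L$ is discrete if $c\to\infty$, since $-L$ is unitarily equivalent to $-\Delta+c$. It is also discrete under Assumption 2. Indeed, $w=e^{\sqrt{1+|x|^2}}$ satisfies $-Lw/w\to\infty$. The inequality $\int(-Lw/w)g^2d\nu\le\int|\nabla g|^2d\nu$ and Rellich's theorem then make the form domain compactly embedded in $L^2(\nu)$.

When the spectrum is discrete, we write $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues and $\phi_n$ for real orthonormal eigenfunctions. We use the following standard facts.

**(F1)** For compact $\mathsf B$ and $s_0>0$, the kernel $q_s(x,y)$ and each of its derivatives in $(s,y)$ are bounded on $\{s\ge s_0,\ x\in\mathbb R^N,\ y\in\mathsf B\}$. This is the interior parabolic estimate for solutions of mass one.

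**(F2)** For $2\le p<\infty$, $P_\zeta$ is a bounded analytic semigroup on $L^p(\nu)$ in the sector $|\arg\zeta|<\pi/p$ [6, Ch. III]. If the spectrum is discrete, $P_t$ is compact on $L^p(\nu)$ by interpolation [7, Sec. 1.6]. The spectral radius formula then gives $\|P_tg\|_p\le C_pe^{-\lambda_1t/2}\|g\|_p$ when $\int g\,d\nu=0$.

**(F3)** Let $\nabla^2V\succeq\varrho\,\mathrm{Id}$ with $\varrho\in\mathbb R$. The following inequalities are in [8, Secs. 4.7, 5.5, 5.6].

- The measure $q_t(x,\cdot)\nu$ has Poincaré constant at most $2\int_0^te^{-2\varrho s}ds$.
- If $\varrho\ge0$ and $g>0$ is bounded, then $t|\nabla P_tg|^2/P_tg\le P_t(g\log g)-P_tg\log P_tg$.
- Wang's Harnack inequality holds: $(P_tg(x))^2\le e^{C_t|x-x'|^2}P_t(g^2)(x')$.

The last inequality gives, by duality and by averaging over $|x'|\le1$ respectively,
$$\int\frac{q_t(x,y)^2}{q_t(x',y)}\,\nu(dy)\le e^{C_t|x-x'|^2},\qquad \ell(x)\le C(1+|x|^2).\tag{1}$$

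**(F4)** Under Assumption 2 with $m>2$, the kernel $q_t$ is bounded for every $t>0$ [9].

The next estimate needs no further assumption on $V$ and does not depend on the dimension.

**Theorem 1.** *Let $\rho\in L^2(\nu)$ be a probability density with respect to $\nu$, and let $\ell_\rho=1+\log\|\rho\|_2^2$. For $t>0$, $p\ge2$ and every integer $j\ge1$,*
$$\left(\int\left|\frac{\partial_t^jP_t\rho}{P_t\rho}\right|^pP_t\rho\,d\nu\right)^{1/p}\le2\,j!\left(\frac{2p\sqrt{\ell_\rho}}{t}\right)^j.$$

*Proof.* See Appendix A. ∎

The proof is a two-function version of the sector computation behind $L^p$-analyticity [10]. For $j=1$ and $p=2$, related bounds on the temporal Fisher information appear in [11]. Taking $\rho=q_{s-1/2}(x,\cdot)$ and $t=1/2$ gives
$$\int\left|\frac{\partial_s^jq_s(x,y)}{q_s(x,y)}\right|^pq_s(x,y)\,\nu(dy)\le C_{j,p}\,\ell(x)^{jp/2},\qquad s\ge1,\ p\ge1.\tag{2}$$

## III. Log-Concavity of the Kernel and Information Quantities

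### A. The Schrödinger Kernel

The kernel of $e^{t(\Delta-c)}$ is $K_t(x,y)=\psi(x)q_t(x,y)\psi(y)$. Set
$$a_t=\frac\alpha2\coth\alpha t,\qquad b_t=\frac{\alpha}{2\sinh\alpha t},$$
so that $b_t^2=a_t^2-\alpha^2/4$. At $\alpha=0$, all such formulas are read as limits, and $a_t=b_t=1/(2t)$.

**Lemma 1.** *Let Assumption 1 hold.*

1. *$-\nabla_x^2\log K_t\succeq a_t\,\mathrm{Id}$ and $-\nabla_y^2\log K_t\succeq a_t\,\mathrm{Id}$.*
2. *The map $x\mapsto\nabla_y\log K_t(x,y)$ is $b_t$-Lipschitz.*
3. *$\nabla^2V\succeq\alpha\,\mathrm{Id}$, and Assumption 2 holds with $m=3/2$.*

*Proof.* See Appendix B. ∎

Part 1 and the convexity of $V$ go back to Brascamp and Lieb [12, Sec. 6]. Part 2 is an infinitesimal form of the bridge coupling of Conforti and von Renesse [13].

### B. Mutual Information and Its First Derivative

Define
$$f_t(y)=\int q_t(x,y)\,\mu_0(dx),\qquad u_t=\log\frac{q_t}{f_t},\qquad J_t(y)=\int q_t|\nabla_yu_t|^2\,\mu_0(dx).$$
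By (F1), $f_t$ is smooth and may be differentiated under the integral sign. Let $\mathbb Q=\mu_0\otimes\nu$ and $\Theta(q,f)=q\log(q/f)-q+f\ge0$. The law of $(X_0,X_t)$ is $\mathbb P_t=q_t\mathbb Q$, and
$$I(t)=\int q_tu_t\,d\mathbb Q=\int\Theta(q_t,f_t)\,d\mathbb Q.$$
If $\nabla^2V$ is bounded below, then (1) and Jensen's inequality give
$$I(t)\le C_t\,\mathbb E|X_0-X_0'|^2,\tag{3}$$
where $X_0'$ is an independent copy of $X_0$. We need the de Bruijn identity of [1], [2] without decay assumptions.

**Lemma 2.** *If $0<s<t$ and $I(s)<\infty$, then $I(s)-I(t)=\int_s^t\int J_r\,d\nu\,dr$.*

*Proof.* See Appendix B. ∎

## IV. Convexity of Mutual Information

### A. Perpetual Convexity along the FP Flow

**Definition 1.** For $a>0$, let $\mathcal V(a)$ be the supremum of $\mathrm{Var}_\pi(g)$ over all $1$-Lipschitz $g:\mathbb R^N\to\mathbb R$ and all probability measures $\pi=he^{-a|x|^2/2}\gamma_0$ with $h$ log-concave and compactly supported.

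**Theorem 2.** *Let Assumption 1 hold and let $\mathbb E|X_0|^2<\infty$. Then $I$ is convex on every interval of positive times on which*
$$\mathcal V(a_t)\le\frac{2a_t}{b_t^2}=\frac{2\sinh2\alpha t}{\alpha}.\tag{4}$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *Let Assumption 1 hold and let $\mu_0$ have a density. Suppose that one of the following holds for some log-concave function $h$.*

*(a) For some $\kappa\in[1,2]$ and $\beta=\alpha\sqrt{\kappa(2-\kappa)}$,*
$$h\le e^{-\beta|x|^2/4}\gamma_0\le\kappa h.$$

*(b) $\gamma_0=h\,e^{\xi-\Lambda^2|x|^2/2}$, where $\Lambda>0$ and $\xi$ is $\Lambda$-Lipschitz.*

*Then $I$ is finite and convex on $(0,\infty)$.*

*Proof.* See Appendix C. ∎

The theorem of [5] is contained in case (a) with $\alpha=0$ and $\kappa=1$. The choice $\kappa=2$ allows $h\le\gamma_0\le2h$ for every potential of [5].

**Corollary 1.** *Along the OU flow with $V=\alpha|x|^2/2$, $\alpha>0$, the function $I$ is convex on $(0,\infty)$ for every log-concave initial density.*

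*Proof.* Take $\kappa=1$ in Theorem 3(a). ∎

**Remark 2.** For $\kappa=1$, the constant $\beta=\alpha$ cannot be increased along the OU flow. Let $N=1$ and $X_0=R(S+\varepsilon G)$. Here $S$ is a fair sign, $G$ and $G'$ are standard Gaussians, and all three are independent. As $R\to\infty$ and then $\varepsilon\to0$,
$$I\big((s+\log R)/\alpha\big)\to I(S;\sqrt\alpha\,e^{-s}S+G').$$
The limit is bounded and nonconstant on $\mathbb R$, so it is not convex. Thus $I$ is nonconvex for some $\varepsilon$ and all large $R$, although $(\log\mu_0)''\le R^{-2}\varepsilon^{-4}\to0$.

**Corollary 2.** *Let Assumption 1 hold, and let the support of $\mu_0$ have finite diameter $D$. Then $I$ is convex for $t>\frac1{2\alpha}\operatorname{arsinh}(\alpha D^2/8)$, and in particular for $t>D^2/16$.*

*Proof.* Use $\mathcal V\le D^2/4$ in Theorem 2. ∎

For the OU flow, [4, Theorem 2] gives the threshold $\frac1{2\alpha}\operatorname{arsinh}(\alpha D^2)$.

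For a stationary Markov process, convexity of $I$ is classical [14, Ch. 4, Problems]. It persists near the steady state without Assumption 1.

**Theorem 4.** *Suppose that $V$ is strongly convex, or that Assumption 2 holds with $m>2$. Then there is $\varrho>0$, depending only on $V$, with the following property. If $\mu_0=f_0\nu$ with $f_0\in C^2$, $\kappa=\sup f_0/\inf f_0<\infty$ and $\kappa Lf_0\le2\varrho f_0$, then $I$ is convex on $(0,\infty)$. In the first case, $\varrho$ can be taken to be the convexity constant of $V$.*

*Proof.* See Appendix D. ∎

### B. Eventual Convexity along the FP Flow

Suppose that the spectrum is discrete and that $\mu_0$ is not a point mass. The eigenfunctions separate points, so we may define
$$\lambda=\min\{\lambda_n:\phi_n(X_0)\text{ is not a.s. constant}\},\qquad \Sigma=\sum_{\lambda_n=\lambda}\mathrm{Var}\,\phi_n(X_0)>0.$$
If $\mu_0$ has a density, then $\lambda=\lambda_1$, because the level sets of $\phi_1$ are null by unique continuation. Under Assumption 2, set
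$$T(x)=\int_1^{\max(1,|x|)}\frac{dr}{\omega r^{m-1}}.$$
This is the time needed to reach the unit ball at speed $\omega r^{m-1}$.

**Theorem 5.** *Let $k\ge0$ be an integer, and suppose that $\mu_0$ is not a point mass. Assume one of the following.*

*(a) The spectrum of $L$ is discrete, and $\mu_0$ has compact support.*

*(b) $c(x)\to\infty$ as $|x|\to\infty$, and $\mu_0$ has a density bounded by $Ce^{-V/2}$.*

*(c) Assumption 2 holds, and $\mathbb Ee^{\theta T(X_0)}<\infty$ for some $\theta>2\lambda$. If $m=2$, also $\theta>k\omega$.*

*Then $\Sigma<\infty$, $I\in C^k((2,\infty))$, and*
$$I^{(k)}(t)=\Big(\frac\Sigma2+o(1)\Big)(-2\lambda)^ke^{-2\lambda t}\qquad(t\to\infty).$$
*In particular, if the hypothesis holds with $k=2$, then $I$ is strictly convex for all large $t$.*

*Proof.* See Appendix E. ∎

For finite Markov chains, the quadratic expansion of entropy near equilibrium is familiar; see [15]. Here $q_t$ need not approach $1$ uniformly, and the work lies in controlling the region where it does not.

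**Corollary 3.** *Let $\mu_0$ not be a point mass. Then $I$ is eventually strictly convex in each of the following cases.*

1. *Assumption 1 holds and $\mathbb Ee^{\varepsilon|X_0|}<\infty$ for some $\varepsilon>0$. This includes every log-concave $\mu_0$.*
2. *$V=\alpha|x|^2/2$ with $\alpha>0$, and $\mathbb E|X_0|^p<\infty$ for some $p>2$.*
3. *Assumption 2 holds with $m>2$, as for $V=(|x|^2-1)^2$. No further condition on $\mu_0$ is needed.*

*Proof.* Apply Theorem 5(c). In case 1, Lemma 1 gives $T=O(|x|^{1/2})$. In case 2, $\lambda=\omega=\alpha$ and $e^{\theta T}=|x|^{\theta/\alpha}$ for $|x|\ge1$. In case 3, $T$ is bounded. ∎

### C. Sharpness of the Moment Condition

**Theorem 6.** *Let $\nabla^2V$ be bounded below, and let $\langle x,\nabla V\rangle/|x|^m\to\omega>0$ as $|x|\to\infty$, with $1<m\le2$. For each $0<\theta<2\lambda_1$, there is a smooth initial density with finite Fisher information and $\mathbb Ee^{\theta T(X_0)}<\infty$ such that $I$ is finite on $(0,\infty)$ but is convex on no half-line.*

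*Proof.* See Appendix F. ∎

Thus, for these potentials and for initial densities, $2\lambda_1$ is the critical exponent if $m<2$, or if $m=2$ and $\lambda_1\ge\omega$. Along the OU flow, the critical moment has order two.

**Corollary 4.** *There are a potential on $\mathbb R$ satisfying Assumption 1 and a smooth initial density, with finite Fisher information and finite moments of all orders, for which $I$ is not eventually convex.*

*Proof.* Let $V=AU$ with $U=(1+x^2)^{7/8}$. Then $c=\frac14A^2U'^2-\frac12AU''$ is bounded below, and
$$(U'^2)''=\frac{49}{16}\cdot\frac{2+\frac32x^2+\frac34x^4}{(1+x^2)^{9/4}}\ge(1+x^2)^{-1/4},\qquad |U''''|\le C(1+x^2)^{-9/8}.$$
Hence $c$ is convex for large $A$. Apply Theorem 6 with $m=7/4$, for which $T$ grows like $|x|^{1/4}$. ∎

## V. Discussion and Future Work

We have enlarged the class of initial distributions for which mutual information is perpetually convex under Assumption 1. We have also shown that, under Assumption 2, eventual convexity follows from a tail condition, and that some tail condition is needed when the drift is asymptotic to a linear or sublinear power.

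Several questions remain open. We do not know whether the factor $2$ in Theorem 3(a) is optimal. The endpoint $\theta=2\lambda_1$ is not settled, and for $m=2$ with $\lambda_1<\omega$ there is a gap between Theorems 5 and 6. Finally, Theorem 5 gives no explicit time after which convexity holds. It would be useful to extend Corollary 2 to nonconvex potentials.

## References

[1] A. Wibisono, V. Jog, and P.-L. Loh, "Information and estimation in Fokker-Planck channels," *Proc. ISIT*, 2017.

[2] J. Liang, S. Mitra, and A. Wibisono, "On independent samples along the Langevin diffusion and the unadjusted Langevin algorithm," arXiv:2402.17067.

[3] A. Wibisono and V. Jog, "Convexity of mutual information along the heat flow," *Proc. ISIT*, 2018.

[4] A. Wibisono and V. Jog, "Convexity of mutual information along the Ornstein-Uhlenbeck flow," *Proc. ISITA*, 2018; arXiv:1805.01401.

[5] J. Zou, L. Fan, J. Gao, and J. Wang, "Convexity of mutual information along the Fokker-Planck flow," arXiv:2501.05094.

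[6] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*. Princeton Univ. Press, 1970.

[7] E. B. Davies, *Heat Kernels and Spectral Theory*. Cambridge Univ. Press, 1989.

[8] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[9] M. Röckner and F.-Y. Wang, "Supercontractivity and ultracontractivity for (non-symmetric) diffusion semigroups on manifolds," *Forum Math.*, vol. 15, 2003.

[10] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[11] T. Nishiyama and Y. Hasegawa, "Unified speed limits in classical and quantum dynamics via temporal Fisher information," preprint, 2025.

[12] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

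[13] G. Conforti and M. von Renesse, "Couplings, gradient estimates and logarithmic Sobolev inequality for Langevin bridges," arXiv:1612.08546.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] M. Polettini and M. Esposito, "Nonconvexity of the relative entropy for Markov dynamics: A Fisher information approach," arXiv:1304.6262.

[16] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *J. Stat. Phys.*, vol. 46, 1987.

[17] G. Brigati and F. Pedrotti, "Heat flow, log-concavity, and Lipschitz transport maps," arXiv:2404.15205.

## Appendix A. Proof of Theorem 1

We first show that, for $p\ge4$, $0<\delta\le1$ and complex $z$ with $|z-1|\le\sqrt\delta/p$,
$$\int|P_{zt}\rho|^p(P_t\rho)^{1+\delta-p}\,d\nu\le\int\rho^{1+\delta}\,d\nu.\tag{5}$$
Normalization plays no role in (5). By truncation and Fatou's lemma, we may assume that $\rho$ is bounded above and away from zero.

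Put $F=P_{zs}\rho$, $G=P_s\rho$, $n=p-1-\delta$ and $\Omega=|F|^pG^{-n}$. Since $|\arg z|\le\arcsin(1/p)<\pi/p$, (F2) shows that $\int\Omega\,d\nu$ is continuous in $s\in[0,t]$. Where $F\ne0$, define real vectors by
$$\nabla F/F=v_1+iv_2,\qquad\nabla G/G=v_3,\qquad U=(p-1)v_1-nv_3.$$
Then $\nabla\log\Omega=U+v_1$. From $\partial_sF=zLF$ and $\partial_sG=LG$, we obtain
$$\partial_s\Omega=e^V\nabla\cdot(e^{-V}\Omega\,\Xi)-\Omega\,\mathcal Q_z,\tag{6}$$
where, with a bilinear dot product,
$$\Xi=p\operatorname{Re}[z(v_1+iv_2)]-nv_3,$$
$$\mathcal Q_z=p\operatorname{Re}[z(U-iv_2)\cdot(v_1+iv_2)]-n(U+v_1-v_3)\cdot v_3.$$
Since $p\ge4$, the field $\Omega\,\Xi$ is $C^1$, and every term of (6) vanishes at the zeros of $F$.

Using $U=n(v_1-v_3)+\delta v_1$ and $p\ge1+\delta$, we find
$$\mathcal Q_1=|U|^2+n|v_1-v_3|^2+\delta|v_1|^2+p|v_2|^2\ge2\sqrt\delta\,|U-iv_2|\,|v_1+iv_2|.$$
The bound on $|z-1|$ therefore gives $\mathcal Q_z\ge\mathcal Q_1/2$. The form $\mathcal Q_1$ is positive definite in $(v_1,v_2,v_3)$, so $|\Xi|^2\le C\mathcal Q_z$. For a smooth compactly supported $\chi\ge0$, (6) yields
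$$\frac d{ds}\int\chi^2\Omega\,d\nu\le\int\Omega\big(2\chi|\nabla\chi||\Xi|-\chi^2\mathcal Q_z\big)d\nu\le C\int|\nabla\chi|^2\Omega\,d\nu.$$
Integrate in $s$ and let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. This proves (5).

Now let $p\ge2$ and $\delta=1/\ell_\rho$. Jensen's inequality gives $\int\rho^{1+\delta}d\nu\le\|\rho\|_2^{2\delta}\le e$. Apply Cauchy's formula to $\zeta\mapsto P_\zeta\rho$ on the circle $|\zeta-t|=t\sqrt\delta/(2p)$. With $H=\partial_t^jP_t\rho/P_t\rho$, Minkowski's inequality and (5) with exponent $2p$ give
$$\left(\int|H|^{2p}(P_t\rho)^{1+\delta}d\nu\right)^{1/(2p)}\le e^{1/(2p)}j!\left(\frac{2p}{t\sqrt\delta}\right)^j.$$
The theorem follows from the Cauchy-Schwarz inequality and $\int(P_t\rho)^{1-\delta}d\nu\le1$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Lemma 1, part 1.** Let $K_t^0$ be the kernel of $e^{t(\Delta-\alpha^2|x|^2/4)}$. It is proportional to $\exp(-a_t(|x|^2+|y|^2)/2+b_tx\cdot y)$. By the Feynman-Kac formula, $K_t/K_t^0$ is the expectation of $\exp(-\int_0^t\tilde c)$ along the corresponding Gaussian bridge, where $\tilde c=c-\alpha^2|x|^2/4$ is convex. This bridge is a linear function of $(x,y)$ plus a fixed Gaussian process. Prékopa's theorem, applied to Riemann sums, shows that $K_t/K_t^0$ is log-concave in $(x,y)$.

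**Part 2.** The process conditioned to go from $x$ to $y$ in time $t$ solves
$$dY^x_s=2\nabla_x\log K_{t-s}(Y^x_s,y)\,ds+\sqrt2\,dW_s,\qquad s<t.$$
Drive $Y^x$ and $Y^{x'}$ by the same Brownian motion. Part 1 gives
$$|Y^x_{t-\varepsilon}-Y^{x'}_{t-\varepsilon}|\le e^{-2\int_\varepsilon^ta_sds}|x-x'|=\frac{\sinh\alpha\varepsilon}{\sinh\alpha t}|x-x'|.\tag{7}$$
By reversibility, as $\varepsilon\to0$,
$$\frac{\mathbb EY^x_{t-\varepsilon}-y}{\varepsilon}=\frac{\mathbb E_y[(X_\varepsilon-y)\,q_{t-\varepsilon}(x,X_\varepsilon)]}{\varepsilon\,q_t(x,y)}\to2\nabla_y\log q_t-\nabla V(y)=2\nabla_y\log K_t.$$
For the limit, apply Itô's formula up to the exit from the unit ball around $y$. Exit before time $\varepsilon$ has probability $O(\varepsilon^n)$ for every $n$. It contributes $o(\varepsilon)$ to the expectation, because $q_{t-\varepsilon}(x,\cdot)$ is bounded by (F1) and $\mathbb E_y|X_\varepsilon|^2$ is bounded. The latter bound follows from the convexity of $V$, proved in part 3 using only part 1. Dividing (7) by $2\varepsilon$ proves part 2.

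**Part 3.** By ergodicity, $q_t(x,y)=\langle q_1(x,\cdot),P_{t-2}q_1(y,\cdot)\rangle\to1$. Hence $K_t(x,y)\to\psi(x)\psi(y)$, and part 1 gives $\nabla^2V\succeq\alpha\,\mathrm{Id}$.

Suppose that the convex function $c$ does not tend to infinity. Then there is a unit vector $v$ with $c(\cdot+sv)\le c$ for all $s\ge0$. The Feynman-Kac formula gives $K_t(x+sv,x+sv)\ge K_t(x,x)$, and so $\psi(x+sv)\ge\psi(x)$. This contradicts $\psi\in L^2(dx)$. Thus $c\to\infty$, and by convexity $c\ge\varepsilon|x|$ outside a ball, for some $\varepsilon>0$.

Outside this ball $\psi$ is subharmonic and square integrable, so $\psi\to0$. For small $\delta>0$, the function $w=e^{-\delta|x|^{3/2}}$ satisfies $\Delta w\le cw$ there. The maximum principle gives $\psi\le Cw$. Finally, convexity of $V$ yields $\langle x,\nabla V\rangle\ge V(x)-V(0)\ge2\delta|x|^{3/2}-C$. ∎

**Lemma 2.** Let $Z$ be the stationary diffusion. Fix $x$ with $\int\Theta(q_s(x,\cdot),f_s)\,d\nu<\infty$, and set
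$$M_r=\Theta\big(q_{t-r}(x,Z_r),f_{t-r}(Z_r)\big),\qquad0\le r\le t-s.$$
Both arguments are martingales, and $\Theta$ is jointly convex and nonnegative. Hence $M$ is a nonnegative submartingale, and its stopped values are uniformly integrable. By Itô's formula its drift is $(q|\nabla_yu|^2)_{t-r}(x,Z_r)$. Localize, take expectations, remove the localization, and integrate over $x$. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Theorem 2.** First let $\mu_0$ have compact support. Then
$$J_t=\int\frac{|\nabla_yq_t|^2}{q_t}\,\mu_0(dx)-\frac{|\nabla f_t|^2}{f_t}$$
is smooth. It is bounded for $t\ge t_0>0$, by (F1) and the second inequality of (F3) applied to $g=q_{t/2}(x,\cdot)$.

For a positive solution of $\partial_t\rho=L\rho$, put $A_\rho=-\nabla^2\log(\psi\rho)$. With Hilbert-Schmidt norms and inner products, Bochner's formula gives
$$\begin{aligned}(\partial_t-L)\frac{|\nabla\rho|^2}\rho&=-2\rho\big(\|\nabla^2\log\rho\|^2+\nabla^2V(\nabla\log\rho,\nabla\log\rho)\big)\\&=-2\rho\|A_\rho\|^2-2\langle\nabla^2V,\nabla^2\rho\rangle+\tfrac12\rho\|\nabla^2V\|^2.\end{aligned}$$
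The last two terms are linear in $\rho$, so they cancel in $J_t$.

Let $\pi\propto K_t(\cdot,y)\gamma_0$ be the law of $X_0$ given $X_t=y$. Define
$$A=-\nabla_y^2\log K_t,\qquad\bar A=\mathbb E_\pi A,\qquad\Phi=\mathrm{Cov}_\pi(\nabla_y\log K_t).$$
Differentiating $\log f_t$ twice gives $A_f=\bar A-\Phi$. Therefore
$$(\partial_t-L)J_t=-2f_t\big(\mathbb E_\pi\|A\|^2-\|\bar A-\Phi\|^2\big)\le-2f_t\langle\Phi,2\bar A-\Phi\rangle.\tag{8}$$
The equality is a pointwise counterpart of the second-derivative formula in [5, Theorem 2]. The argument of [5] establishes $\Phi\preceq\bar A$, whereas (8) needs only $\Phi\preceq2\bar A$.

By Lemma 1(1), $\pi$ is admissible in the definition of $\mathcal V(a_t)$. Lemma 1 and (4) then give
$$0\preceq\Phi\preceq b_t^2\,\mathcal V(a_t)\,\mathrm{Id}\preceq2a_t\,\mathrm{Id}\preceq2\bar A.$$
Thus $(\partial_t-L)J_t\le0$ on the given interval. For the stationary diffusion $Z$, the process $J_{t-r}(Z_r)$ is a bounded submartingale there, so $\int J_t\,d\nu$ is nonincreasing. By Lemma 2, $I$ is convex.

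For general $\mu_0$, let $I_n$ be the mutual information for the input conditioned on $|X_0|\le n$. This conditioning does not increase $\mathcal V$, so $I_n$ is convex on the interval. The chain rule gives $\mathbb P(|X_0|\le n)I_n\le I$, and lower semicontinuity gives $\liminf I_n\ge I$. Hence $I_n\to I$, which is finite by (3). ∎

**Theorem 3.** In case (a), Lemma 1(3) shows that $\mu_0$ is comparable to a log-concave density. In case (b), it has Gaussian tails. So the second moment is finite, and it remains to check (4). Write $a=a_t$, and let $\pi$ be as in Definition 1.

We use two standard bounds for a $\varrho$-strongly log-concave probability measure $\tilde\pi$ [8]. The Poincaré inequality gives $\mathrm{Var}_{\tilde\pi}(g)\le1/\varrho$ for $1$-Lipschitz $g$. The Talagrand and log-Sobolev inequalities give
$$W_2(\pi,\tilde\pi)\le\varrho^{-1}\|\nabla\log(d\pi/d\tilde\pi)\|_{L^2(\pi)}.$$

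In case (a), $\pi\le\kappa\tilde\pi$ for an $(a-\beta/2)$-strongly log-concave probability measure $\tilde\pi$. As in the Holley-Stroock argument [16], it follows that $\mathcal V(a)\le\kappa/(a-\beta/2)$. Condition (4) holds because
$$2a\Big(a-\frac\beta2\Big)-\kappa\Big(a^2-\frac{\alpha^2}4\Big)=\Big(\sqrt{2-\kappa}\,a-\frac{\sqrt\kappa\,\alpha}2\Big)^2\ge0.$$

In case (b), $\tilde\pi\propto e^{-\xi}\pi$ is $(a+\Lambda^2)$-strongly log-concave. The standard deviations of a $1$-Lipschitz function under $\pi$ and $\tilde\pi$ differ by at most $W_2(\pi,\tilde\pi)$, an idea used in [17]. Hence
$$\sqrt{a\mathcal V(a)}\le\sqrt{\frac a{a+\Lambda^2}}+\frac{\sqrt a\,\Lambda}{a+\Lambda^2}\le\frac{\sqrt a+\Lambda}{\sqrt{a+\Lambda^2}}\le\sqrt2.$$
Since $b_t\le a_t$, this implies (4). ∎

## Appendix D. Proof of Theorem 4

All the measures $q_t(\cdot,y)\nu$ satisfy a Poincaré inequality with a common constant $1/\varrho$. For strongly convex $V$, this is (F3). For $m>2$, (F3) covers bounded times. For large times, (F4) and the spectral gap give $\frac12\le q_t\le\frac32$, so the constant is at most $3/\lambda_1$. Consequently the posterior $\pi\propto q_t(\cdot,y)\mu_0$ has Poincaré constant at most $\kappa/\varrho$.

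Fix $y$ and $t$, and put $g_s(x)=\nabla_y\log q_s(x,y)-\nabla\log f_t(y)$ and $F_s=q_s|g_s|^2$. A mean minimizes the mean square deviation, so $J_s(y)\le\int F_s\,d\mu_0$, with equality at $s=t$. Both $q_s$ and $q_sg_s$ solve $\partial_s\rho=L_x\rho$. Hence
$$(\partial_s-L_x)F_s=-2q_s\|\nabla_xg_s\|^2.$$

A nonnegative function $q$ with bounded $C^2$ norm on a unit ball satisfies $|\nabla q|^2\le Cq$ at the center. By (F1), $F_s$ is therefore bounded for $s\ge t/2$, and $s\mapsto J_s(y)$ is continuous by dominated convergence. Itô's formula and the symmetry of $P_s$ give
$$J_{t+\varepsilon}(y)\le\int F_t\,P_\varepsilon f_0\,d\nu-2\int_0^\varepsilon\!\!\int(q\|\nabla_xg\|^2)_{t+\varepsilon-s}\,P_sf_0\,d\nu\,ds.$$
The hypothesis implies $P_\varepsilon f_0\le e^{2\varrho\varepsilon/\kappa}f_0$. By Fatou's lemma,
$$\limsup_{\varepsilon\downarrow0}\frac{J_{t+\varepsilon}(y)-J_t(y)}\varepsilon\le2f_t(y)\,\mathbb E_\pi\Big[\frac\varrho\kappa|g_t|^2-\|\nabla_xg_t\|^2\Big]\le0.$$
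The last step uses $\mathbb E_\pi g_t=0$ and the Poincaré inequality. Thus $J_t(y)$ is nonincreasing in $t$ for every $y$. Since $\mu_0\le\kappa\nu$ has a finite second moment, (3) and Lemma 2 finish the proof. ∎

## Appendix E. Proof of Theorem 5

Let $\tau$ be the first time $X$ lies in a closed ball $\mathsf B$. We show that, for a suitable ball and some $r>k/2$, $\vartheta>2\lambda$ and $\varepsilon>0$,
$$\mathbb E[\ell(X_t)^r;\tau>t]\le Ce^{-\vartheta t}\quad(t\ge0),\tag{9}$$
$$\mathbb Ee^{\varepsilon u_1(X_0,X_1)}<\infty.\tag{10}$$
After Step 1, we use only (9), (10) and discreteness of the spectrum.

**Step 1: verification of (9) and (10).** For $\varepsilon\le1/2$, the Cauchy-Schwarz and Jensen inequalities give
$$(\mathbb Ee^{\varepsilon u_1})^2\le\mathbb E\big[q_1(X_0,X_1)^{2\varepsilon}\big]\int f_1^{1-2\varepsilon}d\nu\le\mathbb Ee^{2\varepsilon\ell(X_0)}.\tag{11}$$

In case (a), choose $\mathsf B$ to contain the support. Then $\tau=0$, and (11) gives (10).

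In case (b), $K_1$ is bounded, so $\ell\le C-2\log\psi$. The maximum principle argument of Appendix B, with $w=e^{-|x|}$, gives $\psi\le Ce^{-|x|}$. Hence (11) is finite for $\varepsilon<1/4$. Fix $\vartheta>2\lambda$, and choose $\mathsf B$ so that $c\ge\vartheta$ outside it. The law of $X$ on $[0,t]$ has density $\psi(X_t)\psi(X_0)^{-1}e^{-\int_0^tc(X_s)ds}$ with respect to that of $X_0+\sqrt2W$. Therefore
$$\mathbb E[\ell(X_t)^r;\tau>t]\le\|\gamma_0\|_\infty e^{-\vartheta t}\int\psi\,\ell^r\,dx,$$
and the integral is finite for every $r$.

In case (c), $|\nabla T|$ and $\Delta T$ tend to zero at infinity, and $\limsup LT\le-1$. Fix $2\lambda<\vartheta<\theta$. Outside a large ball, $Le^{\theta T}\le-\vartheta e^{\theta T}$, so
$$\mathbb E[e^{\theta T(X_t)};\tau>t]\le e^{-\vartheta t}\,\mathbb Ee^{\theta T(X_0)}.$$
By (1) and (F4), $\ell^r\le Ce^{\theta T}$ for every $r$ if $m\ne2$, and for $r=\theta/(2\omega)>k/2$ if $m=2$. This proves (9).

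If $m>2$, (10) follows from (11) and (F4). If $m\le2$, partition $\mathbb R^N$ into unit cubes, with $\mu_0$-masses $w_n$, $n\in\mathbb Z^N$. Bound $f_1$ below by the contribution of the cube containing $x$. Then (1) and Jensen's inequality give $\mathbb E[e^{u_1}\mid X_0=x]\le C/w_n$ on cube $n$, so $\mathbb Ee^{\varepsilon u_1}\le C\sum w_n^{1-\varepsilon}$. Since $\sum w_n(1+|n|)^p<\infty$ for some $p>0$, Hölder's inequality makes this sum finite for small $\varepsilon$.

**Step 2: uniform integrability.** Let $t\ge2$ and $\sigma=\min(\tau,t-1)$. For $s$ near $t$, the strong Markov property gives $q_s(x,y)=\mathbb E_xq_{s-\sigma}(X_\sigma,y)$. Write $\partial$ for the time derivative. By (F1), we may differentiate in $s$:
$$\partial^jq_t(x,y)=\mathbb E_x\big[(\partial^jq)_{t-\sigma}(X_\sigma,y)\big].\tag{12}$$
Let $H_j=(\partial^jq/q)_{t-\sigma}(X_\sigma,X_t)$. By (12),
$$\frac{\partial^jq_t}{q_t}(X_0,X_t)=\mathbb E[H_j\mid X_0,X_t],\qquad\frac{\partial^jf_t}{f_t}(X_t)=\mathbb E[H_j\mid X_t].$$
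For $i\ge1$, $\partial^iu$ is a polynomial in these ratios. It is homogeneous of degree $i$ when the ratios of order $j$ are given degree $j$. Put $Y=1+\sum_{j=1}^k|H_j|^{k/j}$. The Leibniz rule and the Young and Jensen inequalities give, for $0\le i\le k$,
$$\frac{|\partial^i(qu)|}q\le C(1+|u|)\big(\mathbb E[Y\mid X_0,X_t]+\mathbb E[Y\mid X_t]\big).$$

Every moment of $u_t(X_0,X_t)$ is bounded uniformly in $t\ge1$. Indeed, $\mathbb Ee^{-u_t}=1$, and $\mathbb Ee^{\varepsilon u_t}$ is finite and nonincreasing by (10) and data processing.

By (2), $\mathbb E[Y^p\mid\mathcal F_\sigma]\le C_p\ell(X_\sigma)^{kp/2}$. Thus $Y\mathbf 1_{\tau\le t-1}$ is bounded in every $L^p$, uniformly in $t$. Fix $p_0>1$ with $kp_0\le2r$ and $\vartheta/p_0>2\lambda$. By (9), $\|Y\mathbf 1_{\tau>t-1}\|_{p_0}\le Ce^{-\vartheta t/p_0}$. Hölder's inequality now gives, for every measurable $E\subset\mathbb R^{2N}$ and $i\le k$,
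$$\int_E|\partial^i(qu)|\,d\mathbb Q\le C\,\mathbb P_t(E)^{1/p_0}+Ce^{-\vartheta t/p_0}\,\mathbb P_t(E)^{(1-1/p_0)/2}.\tag{13}$$

By Scheffé's lemma, $t\mapsto q_t$ is continuous in $L^1(\mathbb Q)$. Hence (13) makes $\partial^i(qu)$ uniformly integrable on compact time intervals. The Vitali and Fubini theorems show that $I\in C^k((2,\infty))$ and
$$I^{(k)}(t)=\int\partial^k(qu)\,d\mathbb Q=\int\partial^k\Theta(q,f)\,d\mathbb Q.\tag{14}$$
The second equality holds because $\partial^kq$ is integrable and $\partial^kf$ is its average over $x$.

**Step 3: expansion of the kernel.** For $0\le j\le k$, use (12) to write $\partial^j(q_t-1)=G_j+R_j$, where
$$G_j=\mathbb E_x\big[\partial^j(q-1)_{t-\tau}(X_\tau,y);\ \tau\le t-1\big],$$
$$R_j=\mathbb E_x\big[\partial^j(q-1)_1(X_{t-1},y);\ \tau>t-1\big].$$
By (F1) and (F2), $\|\partial^j(q_s-1)(z,\cdot)\|_{L^p(\nu)}\le C_pe^{-\lambda_1s/2}$ for $z\in\mathsf B$ and $s\ge1$. Choose $p\ge2$ with $p\lambda_1/2>\vartheta$. Since $\mathbb P(\tau>s)\le Ce^{-\vartheta s}$, Jensen's inequality, (2) and (9) give
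$$\|G_j\|_{L^p(\mathbb Q)}^p\le C\,\mathbb E[e^{-p\lambda_1(t-\tau)/2};\tau\le t]\le Ce^{-\vartheta t},\qquad\|R_j\|_{L^1(\mathbb Q)}\le Ce^{-\vartheta t}.\tag{15}$$

We have $\mathbb Ee^{2\lambda\tau}<\infty$. For $\lambda_n\le\lambda$ and $\mu_0$-a.e. $x$, we claim that
$$\phi_n(x)=\mathbb E_x[e^{\lambda_n\tau}\phi_n(X_\tau)].\tag{16}$$
To see this, stop the martingale $e^{\lambda_ns}\phi_n(X_s)$ at $\min(\tau,s)$. The contribution of $\{\tau>s\}$ is at most
$$e^{\lambda s}\,\mathbb P_x(\tau>s)^{1/2}\,\big(P_s\phi_n^2(x)\big)^{1/2}.$$
The last factor is bounded for $s\ge1$ by (F1), and the product of the first two tends to zero. This proves (16), which also shows that $\phi_n\in L^2(\mu_0)$ and $\Sigma<\infty$.

For $s\in\mathbb R$, let $S_s(x,y)=\sum_{0<\lambda_n\le\lambda}e^{-\lambda_ns}\phi_n(x)\phi_n(y)$. By (16), $\partial^jS_t(x,y)=\mathbb E_x\partial^jS_{t-\tau}(X_\tau,y)$. If $\lambda'$ is the first eigenvalue above $\lambda$, the spectral theorem gives
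$$\|\partial^j(q_s-1-S_s)(z,\cdot)\|_{L^2(\nu)}\le Ce^{-\lambda's},\qquad z\in\mathsf B,\ s\ge1.$$
Consequently,
$$\|G_j-\partial^jS_t\|_{L^2(\mathbb Q)}^2\le C\,\mathbb E[e^{-2\lambda'(t-\tau)};\tau\le t-1]+C\,\mathbb E[e^{2\lambda(\tau-t)};\tau>t-1]=o(e^{-2\lambda t}).\tag{17}$$
The last step is dominated convergence, with majorant $e^{2\lambda\tau}$.

**Step 4: conclusion.** Let a bar denote the average over $x\sim\mu_0$. This operation contracts every $L^p(\mathbb Q)$, and $\partial^j(f_t-1)=\bar G_j+\bar R_j$. By the definition of $\lambda$, $S_t-\bar S_t=e^{-\lambda t}D_\infty$, where
$$D_\infty(x,y)=\sum_{\lambda_n=\lambda}\big(\phi_n(x)-\mathbb E\phi_n(X_0)\big)\phi_n(y),\qquad\|D_\infty\|_{L^2(\mathbb Q)}^2=\Sigma.$$

Fix $0<\eta\le1/4$, and put $d=q-f$. Let $E_t$ be the set where at least one of $|G_j|,|R_j|,|\bar G_j|,|\bar R_j|$, $j\le k$, exceeds $\eta$. By (15), Markov's inequality and $|G|\le1+|G|^p$,
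$$\mathbb Q(E_t)+\mathbb P_t(E_t)+\int_{E_t}|\partial^kd|\,d\mathbb Q\le C_\eta e^{-\vartheta t}.$$
Since $\Theta=qu-d$ and $\vartheta/p_0>2\lambda$, (13) shows that $E_t$ contributes $o(e^{-2\lambda t})$ to the last integral in (14).

Outside $E_t$, we have $R_j^2\le|R_j|$ and $\bar R_j^2\le|\bar R_j|$. Hence (15) and (17) give
$$\mathbf 1_{E_t^c}\,e^{\lambda t}\partial^jd\to(-\lambda)^jD_\infty\quad\text{in }L^2(\mathbb Q).\tag{18}$$
Also, $q-1$, $f-1$ and their first $k$ time derivatives are at most $2\eta$ in absolute value there. Differentiating the identity
$$\Theta(q,f)=d^2\int_0^1\frac{1-s}{(1-s)f+sq}\,ds$$
shows that, outside $E_t$,
$$\Big|\partial^k\Theta-\frac12\sum_{j=0}^k\binom kj\partial^jd\,\partial^{k-j}d\Big|\le C_k\eta\sum_{j=0}^k|\partial^jd|^2.$$
Together with (18), this gives
$$\limsup_{t\to\infty}\Big|e^{2\lambda t}I^{(k)}(t)-\frac\Sigma2(-2\lambda)^k\Big|\le C\eta,$$
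where $C$ does not depend on $\eta$. Let $\eta\to0$. ∎

## Appendix F. Proof of Theorem 6

We place small masses very far from the origin. Each mass keeps $I$ nearly constant while it travels inward, and makes $I$ drop when it arrives.

**Construction.** Fix $\theta<\vartheta<2\lambda_1$ and $0<\varepsilon<1/4$ with $2\lambda_1(1-3\varepsilon)>\vartheta$. Let $X_0=x_\Gamma+\xi$. Here $\xi$ has a smooth density supported in the unit ball and finite Fisher information, and the label $\Gamma\in\{0,1,\dots\}$ is independent of $\xi$. Set $x_0=0$, and for $n\ge1$ put
$$T_n=T(x_n),\qquad\mathbb P(\Gamma=n)=w_n=e^{-\vartheta T_n},\qquad h_n=w_n\log(1/w_n).$$
The label $0$ carries the remaining mass. By (F1), there is a bound $M_n$ for $q_s(x,y)$ over $s\ge1$, $|x|\le|x_{n-1}|+1$ and all $y$.

Choose the points inductively so that $|x_n|>|x_{n-1}|+2$, $w_n\le4^{-n}$, and
$$\sum_{i>n}h_i+M_ne^{-2\lambda_1(1-3\varepsilon)T_n}+M_n\,\nu(T>\varepsilon T_n)=o(w_n).\tag{19}$$
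This is possible because $T\to\infty$ and $\nu(T>s)$ decays faster than every exponential in $s$. For the latter, note that $V\ge|x|^m/C-C$ and $T=o(|x|^m)$.

The bumps are disjoint, so $\Gamma$ is a function of $X_0$, and $X_0$ has the Fisher information of $\xi$. On bump $n$ we have $T=T_n+o(1)$, so $\mathbb Ee^{\theta T(X_0)}<\infty$. By (3), $I(X_0;X_t\mid\Gamma=i)\le4C_t$. By data processing, the constant may be taken independent of $t\ge1$. Since the entropy $H(\Gamma)$ is finite, so is $I(t)$.

We compare the times
$$t_1=(1-3\varepsilon)T_n,\qquad t_2=(1-2\varepsilon)T_n,\qquad t_3=3T_n.$$
We use the fact that mutual information is at most the average over the input of $\mathcal H_t(x)=\int q_t(x,y)\log q_t(x,y)\,\nu(dy)$.

**Upper bound at $t_1$.** For $x$ in an earlier bump and $t\ge t_1$,
$$\mathcal H_t(x)\le\|q_t(x,\cdot)-1\|_2^2\le M_ne^{-2\lambda_1(t-1)}=o(w_n).$$
The label $\Gamma\mathbf 1_{\Gamma\ge n}$ has entropy $h_n+O(w_n)$. Conditioning on it gives
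$$I(t_1)\le h_n+O(w_n)=(1+o(1))h_n.\tag{20}$$

**Upper bound at $t_3$.** Let $U$ be smooth, positive and equal to $e^{2\omega T}$ for $|x|\ge2$. Then $LU\le C-\omega U$, and $\ell\le CU$ by (1). For $x$ in bump $n$, convexity of relative entropy gives
$$\mathcal H_{t_3}(x)\le\mathbb E_x\ell(X_{t_3-1})\le C+Ce^{-\omega(t_3-1)}U(x)\le C.$$
The label $\Gamma\mathbf 1_{\Gamma>n}$ has entropy $o(w_n)$. Conditioning on it gives
$$I(t_3)=O(w_n)=o(h_n).\tag{21}$$

**Lower bound at $t_2$.** At infinity $LT\to-1$ and $|\nabla T|\to0$, so $Le^{-T}\le(1+\varepsilon)e^{-T}$ outside a ball. Stop $e^{-(1+\varepsilon)s-T(X_s)}$ when $T(X_s)$ reaches $\varepsilon T_n$. For large $n$, the stopped process is a supermartingale. With $F=\{T(X_{t_2})>\varepsilon T_n\}$, we obtain
$$\mathbb P(F^c\mid\Gamma=n)\le e^{(1+\varepsilon)t_2+\varepsilon T_n-T_n+o(1)}=e^{-2\varepsilon^2T_n+o(1)}\to0.$$
By (19), $\mathbb P(F)\le2w_n$ for large $n$. Apply data processing and keep only the term $\Gamma=n$:
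$$I(t_2)\ge I(\Gamma;\mathbf 1_F)\ge w_n\Big(\mathbb P(F\mid\Gamma=n)\log\frac1{2w_n}-\log2\Big)=(1-o(1))h_n.\tag{22}$$

Finally, $t_2=(1-\eta)t_1+\eta t_3$ with $\eta=\varepsilon/(2+3\varepsilon)$, which does not depend on $n$. By (20)–(22), $I(t_2)>(1-\eta)I(t_1)+\eta I(t_3)$ for all large $n$. Since $t_1\to\infty$, the function $I$ is convex on no half-line. ∎
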